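# Macro-Based Rewritings with Few Macros: A Logarithmic Approximation and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-minimal rewritings of finite languages by nested syntactic macros may introduce a very large number of names. We ask for the least number $K$ of macros with which a language can be rewritten within a size budget $s$, and show that the approximability of this problem is governed by $r=s/K$. If no subterm has exactly one argument, a polynomial-time algorithm meets the budget with at most $(3+2\ln r)K$ macros. For other languages it exceeds the budget by at most two symbols per macro. Using the Unique Games Theorem, we show that a factor of order $\ln r/(\ln\ln r\cdot\ln\ln\ln r)$ is NP-hard to achieve for large $r$. This holds over one binary symbol and one constant, even if the budget may be exceeded by any constant factor.

## 1 Introduction

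Naming a repeated expression makes a text shorter, but every name has to be chosen, documented and remembered. A refactoring should therefore be judged by its vocabulary as well as its length.

Kindermann, George, Parsia and Sattler (2024) formalise such refactorings with nested syntactic macros. For alphabets without unary symbols, they compute a size-minimal rewriting in polynomial time. On the ontology SNOMED, their rewriting introduces 54,883 macros. An ontology engineer may well ask how many of these are needed, and how few would suffice for a somewhat larger result.

For example, let $t_0=a$ and $t_{i+1}=f(t_i,t_i)$. The language $\{t_4\}$ has size 31. Their construction names $t_1$, $t_2$ and $t_3$ and reaches the minimal size 15. The single macro $m\mapsto t_2$, with the rewriting $f(f(m,m),f(m,m))$, also gives size 15.

In this paper, we determine how well the least number of macros for a given size can be approximated, up to lower-order factors. The answer is $(\log r)^{1-o(1)}$, where $r$ is the size budget per macro of an optimal solution. The upper bound (Theorem 5.1) does not depend on the size of the input, which can be exponentially larger than the budget. It needs an additive slack only when some subterm has exactly one argument. The lower bound (Theorem 6.1) uses the Unique Games Theorem. It rests on a hardness result for destroying long paths in acyclic graphs of very small degree (Theorem 6.2).

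## 2 Preliminaries

We use the framework of Kindermann et al. (2024). Terms are built from ranked, unranked or mixed symbols and are equal if their term trees are isomorphic. Equality is decidable in polynomial time, and every term has a well-defined multiset of arguments.

A *language* $\mathcal L$ is a finite set of terms, given explicitly. The *size* of a term is its number of nodes, and $N=\mathit{size}(\mathcal L)$ is the total size of the terms of $\mathcal L$. We call $\mathcal L$ *branching* if none of its subterms has exactly one argument.

**Definition 2.1 (Encoding).** Let $M$ be a finite set of fresh constants, called *macros*. Let $\mathcal M$ assign to each macro a non-constant term, which may contain macros, without cyclic use. A pair $(\mathcal L_M,\mathcal M)$ is an *encoding* of $\mathcal L$ if exhaustively expanding the macros in the language $\mathcal L_M$ yields $\mathcal L$. Its size is
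$$\mathit{size}(\mathcal L_M)+\sum_{m\in M}\bigl(1+\mathit{size}(\mathcal M(m))\bigr).$$

A *unique game* is a bipartite graph with sides $U,W$ and a permutation $\pi_e$ of $[R]$ for each edge $e=(u,v)$. A labelling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the game is the largest fraction of edges satisfied by a labelling.

**Theorem 2.1 (Unique Games Theorem; OpenAI 2026).** For all $\varepsilon,\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\varepsilon$ from those of value at most $\delta$.

The proof of this theorem is a recent preprint. Without it, our lower bounds hold conditionally on the conjecture of Khot (2002).

## 3 The Computational Problem

Kindermann et al. pose three problems, all of which minimise size. We continue their numbering.

**Problem 4 (Fewest Macros within a Budget).** Given a language $\mathcal L$ and an integer $s<N$ such that $\mathcal L$ has an encoding of size at most $s$, find such an encoding with the fewest macros.

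Budgets $s\ge N$ are excluded because they need no macros.

## 4 Properties of Encodings

Let $V$ be the set of distinct non-constant subterms of $\mathcal L$. For $u,v\in V$, let $\mathit{ar}(u)$ be the number of arguments of $u$, and let $\mu(u,v)$ be the number of these that equal $v$. The *subterm graph* has $\mu(u,v)$ parallel arcs from $u$ to $v$. Put
$$\mathit{ref}(v)=[v\in\mathcal L]+\sum_u\mu(u,v),$$
where the bracket is an indicator. We call $v$ *shared* if $\mathit{ref}(v)\ge2$, and write $V_2$ for the set of shared subterms.

**Definition 4.1 (Canonical Encoding).** For $S\subseteq V$, the encoding $\mathfrak M_S$ has a macro $m_v$ for each $v\in S$. In each term of $\mathcal L$, the outermost occurrences of members of $S$ are replaced by their macros. The definition of $m_v$ is obtained by doing the same to the arguments of $v$.

Define, from larger terms to smaller ones,
$$\mathit{in}_S(v)=[v\in\mathcal L]+\sum_u\mu(u,v)\,w_S(u),\qquad w_S(v)=\begin{cases}1&v\in S,\\ \mathit{in}_S(v)&v\notin S.\end{cases}$$
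By induction, $w_S(v)\ge1$ is the number of inner nodes of $\mathfrak M_S$ whose subtree expands to $v$. Counting roots, children and macro names gives
$$\mathit{size}(\mathfrak M_S)=B(S)+2|S|,\qquad\text{where } B(S)=|\mathcal L|+\sum_{v\in V}\mathit{ar}(v)\,w_S(v).$$
Note that $\sum_{v}\mathit{in}_S(v)\le B(S)$.

**Lemma 4.1 (Normal Form).** If $\mathcal L$ has an encoding of size at most $s$ with $K$ macros, then $\mathit{size}(\mathfrak M_S)\le s$ for some $S\subseteq V_2$ with $|S|\le K$.

*Proof.* Let $S$ consist of the members of $V$ that are expansions of macros. Let $\omega(v)$ count the inner nodes of the given encoding that expand to $v$. For $v\in S$, the root of a definition shows $\omega(v)\ge1$. For $v\notin S$, every node that expands to $v$ is an inner node, so $\omega(v)\ge[v\in\mathcal L]+\sum_u\mu(u,v)\omega(u)$. Hence $\omega\ge w_S$ by induction, and
$$s\ge|\mathcal L|+2K+\sum_v\mathit{ar}(v)\,\omega(v)\ge\mathit{size}(\mathfrak M_S).$$

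Suppose $v\in S$ is not shared. If $v\in\mathcal L$, remove it from $S$. Otherwise replace it by its unique parent. In both cases $w_S(v)$ remains 1, and neither $|S|$ nor any value of $w_S$ increases. This process terminates with $S\subseteq V_2$. ∎

Next we express size as the weight of the paths that $S$ misses. Put $J(S)=\mathit{size}(\mathfrak M_S)$ if $\mathcal L$ is branching, and $J(S)=B(S)$ otherwise. Let $\Pi$ be the set of directed paths in the subterm graph that start at a shared subterm. One-node paths are included, and parallel arcs give different paths.

**Lemma 4.2 (Size is Missed Path Weight).** We have $|\Pi|\le N$. There are polynomial-time computable integers $b_\pi\ge0$ with $\sum_{\pi\in\Pi} b_\pi\le N$ such that
$$J(S)=J(V_2)+\sum_{\pi\in\Pi:\ \pi\cap S=\emptyset}b_\pi\qquad\text{for all }S\subseteq V_2 .$$

*Proof.* The value $w_S(v)-1$ is $0$ for $v\in S$. For $v\notin S$,
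$$w_S(v)-1=\mathit{ref}(v)-1+\sum_u\mu(u,v)\,(w_S(u)-1).$$
Thus $w_S(v)-1$ is the sum of $\mathit{ref}(u)-1$ over all paths from some $u$ to $v$ that avoid $S$. This proves the formula for $B$, with weight $(\mathit{ref}(u)-1)\,\mathit{ar}(v)\ge1$ for a path in $\Pi$ from $u$ to $v$. Since $B(\emptyset)=N$, the total weight and the number of paths are at most $N$. The paths can therefore be listed in polynomial time.

If $\mathcal L$ is branching, every one-node path in $\Pi$ has weight at least 2. Subtracting 2 from these weights accounts for the term $2|S|=2|V_2|-2|V_2\setminus S|$. ∎

**Example 1.** For $\mathcal L=\{t_4\}$ we have $V_2=\{t_1,t_2,t_3\}$ and $J(V_2)=15$. There are eight paths of positive weight, each of weight 2. All of them pass through $t_2$, which is why one macro suffices.

For branching languages, Lemma 4.2 makes Problem 4 a partial covering problem, so the greedy algorithm has ratio at most $1+\ln N$ (Wolsey 1982). This guarantee can be very weak: $\{t_n\}$ has $N=2^{n+1}-1$ and an encoding of size $4n-1$.

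To remove the dependence on $N$, we show that an encoding tolerates the random loss of macros. For a vector $y$ and a path $\pi$, write $y(\pi)=\sum_{v\in\pi}y_v$, with missing entries read as $0$.

**Lemma 4.3 (Random Loss of Macros).** Let $\emptyset\ne S\subseteq V$ and $\varepsilon>0$. For $v\in S$, put $y_v=\ln\bigl((1+1/\varepsilon)\,\mathit{in}_S(v)\bigr)$. Obtain $S'$ by dropping each $v\in S$ independently with probability $e^{-y_v}$. Then
$$\mathbb E\,B(S')\le(1+\varepsilon)B(S)\qquad\text{and}\qquad\sum_{v\in S}y_v\le|S|\ln\frac{(1+1/\varepsilon)B(S)}{|S|}.$$

*Proof.* We show $\mathbb E\,w_{S'}(v)\le(1+\varepsilon)w_S(v)$ by induction from larger terms to smaller ones. The induction hypothesis gives $\mathbb E\,\mathit{in}_{S'}(v)\le(1+\varepsilon)\mathit{in}_S(v)$, which settles the case $v\notin S$.

For $v\in S$, the decision about $v$ is independent of $\mathit{in}_{S'}(v)$, which depends only on proper superterms of $v$. Hence
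$$\mathbb E\,w_{S'}(v)\le1+e^{-y_v}(1+\varepsilon)\,\mathit{in}_S(v)=1+\varepsilon .$$
The second claim follows from the concavity of $\ln$ and $\sum_v\mathit{in}_S(v)\le B(S)$. ∎

## 5 Polynomial Time Algorithm for Approximating Problem 4

The vector $y$ of Lemma 4.3 depends on an unknown optimal solution. Convexity lets us compete with all such vectors at once.

**Lemma 5.1 (Selection of Macros).** Suppose $V_2\neq\emptyset$. Given an integer $1\le k\le N$, one can compute in polynomial time a set $S_k\subseteq V_2$ with $|S_k|\le k$ such that
$$J(S_k)<1+J(V_2)+\sum_\pi b_\pi e^{-y(\pi)}$$
for every $y\in\mathbb R_{\ge0}^{V_2}$ with $\sum_v y_v\le k$.

*Proof.* On probability distributions $p$ over $V_2$, consider the convex function
$$\Psi(p)=\sum_\pi b_\pi(1-p(\pi))^k.$$
Any distribution $p\ge y/k$ has $\Psi(p)\le\sum_\pi b_\pi e^{-y(\pi)}$.

Along the segment between two distributions, parametrised by $[0,1]$, the second derivative of $\Psi$ is at most $Nk^2$. So $t$ steps of the Frank–Wolfe method minimise $\Psi$ up to an additive error of $2Nk^2/(t+2)$ (Jaggi 2013, Theorem 1). Take $t=2Nk^2$, which makes the error less than 1. The $i$-th iterate is rational with denominator $i(i+1)$, so exact arithmetic takes polynomial time.

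For the resulting $p$, a set of $k$ independent samples from $p$ misses paths of expected total weight $\Psi(p)$. Fix the samples one at a time, each time minimising the conditional expectation. With $i$ samples left, this expectation is the sum of $b_\pi(1-p(\pi))^i$ over the paths not yet met. ∎

**Theorem 5.1.** Let $(\mathcal L,s)$ be an instance of Problem 4 with optimum $K$, and let $r=s/K$. If $\mathcal L$ is branching, then one can compute in deterministic polynomial time, without knowing $K$:

* **(a)** an encoding of size at most $s$ with at most $(3+2\ln r)K$ macros;
* **(b)** for any given rational $\varepsilon>0$, an encoding of size at most $\lceil(1+\varepsilon)s\rceil$ with at most $\lceil K\ln((1+1/\varepsilon)r)\rceil$ macros.

For other languages the same holds, with each size bound increased by twice the number of macros returned.

*Proof.* It suffices to prove the size bounds for $J$. By Lemma 4.1, there is a set $S\subseteq V_2$ with $|S|=K\geq1$ and $B(S)\le J(S)\le s$. For $y$ and $S'$ as in Lemma 4.3, Lemma 4.2 and $|S'|\le|S|$ give
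$$J(V_2)+\sum_\pi b_\pi e^{-y(\pi)}=\mathbb E\,J(S')\le(1+\varepsilon)s .$$
Let $k=\lceil K\ln((1+1/\varepsilon)r)\rceil$, so that $\sum_v y_v\le k$. If $k\le N$, then Lemma 5.1 yields $J(S_k)\le\lceil(1+\varepsilon)s\rceil$. If $k>N$, then $V_2$ has fewer than $k$ elements and $J(V_2)\le s$. For (b), we therefore return $\mathfrak M_X$ for the smallest set $X$ among $S_1,\dots,S_N,V_2$ that meets the bound on $J$.

For (a), extend each of these candidates as follows. While its value of $J$ exceeds $s$, it misses a path of positive weight, because $J(V_2)\le s$. Add the first node of that path, which lowers $J$ by at least 1. Return the canonical encoding of the smallest extended candidate.

In the analysis take $\varepsilon=K/s$. Some candidate has at most $\lceil K\ln(r(r+1))\rceil$ elements and value at most $s+K$, so it receives at most $K$ further nodes. The total is at most
$$2K\ln r+K\ln(1+1/r)+1+K\le(3+2\ln r)K. \qquad ∎$$

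## 6 Hardness of Approximating Problem 4

**Theorem 6.1.** Given Theorem 2.1, there is a constant $\kappa>0$ such that the following holds for all sufficiently large integers $r$ and all integers $\Lambda\ge1$. Put
$$g(r)=\frac{\kappa\ln r}{\ln\ln r\cdot\ln\ln\ln r}.$$
For a language $\mathcal L$ over one ordered binary symbol and one constant, and an integer $K\geq1$, it is NP-hard to distinguish:

* **Yes:** some encoding has size at most $rK$ and at most $K$ macros.
* **No:** every encoding of size at most $\Lambda rK$ has more than $g(r)K$ macros.

These languages are branching, and $x(3+2\ln(s/x))$ increases on $(0,s]$. So Theorem 5.1 solves this decision problem if $g(r)$ is replaced by $3+2\ln r$. Since $g$ is unbounded, no polynomial-time algorithm stays within constant factors of both the budget and the optimal number of macros, unless P = NP.

We reduce from a problem about long paths. Unfolding a graph of out-degree $d$ to depth $\ell$ can multiply its size by about $d^\ell$, so the degree has to be very small in terms of $\ell$. The following result is proved in the Appendix.

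**Theorem 6.2.** Given Theorem 2.1, there is an integer constant $C$ such that the following holds for all integers $q\ge\ell\ge3$, with $T=8\lceil\ln\ell\rceil$ and some $h=h(\ell,q)$. Consider acyclic digraphs with $n$ vertices, out-degree at most $T^C$, and no path with more than $h$ vertices. It is NP-hard to distinguish:

* **Yes:** some set of at most $10n/\ell$ vertices meets every $\ell$-vertex path.
* **No:** every set that meets every $q$-vertex path has at least $n/(12T)$ vertices.

*Proof of Theorem 6.1.* Put $\ell=\lfloor\ln r/(C'\ln\ln\ln r)\rfloor$ and $d=T^C$. Since $T=O(\ln\ln r)$, a suitable absolute constant $C'$ ensures $(18d)^\ell\le r$ and $\ell\geq11$ for large $r$. Choose $q\ge\ell$ with $2^{q-1}\ge24T\Lambda r$.

Let $\Gamma$ be a graph from Theorem 6.2. By taking disjoint copies, we may assume $\lceil\sqrt n\rceil+1\le n/\ell$. Set $K=\lfloor11n/\ell\rfloor$, so that $10n/\ell\le K\le n$.

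*Construction.* Let $c_1=f(a,a)$ and $c_{i+1}=f(c_i,a)$. Give each vertex $v$ its own tag $x_v=f(c_i,c_j)$ with $i,j\le\lceil\sqrt n\rceil$.

We define terms $t_v$ in reverse topological order. Start from $f(a,x_v)$. For each out-neighbour $u$ of $v$, apply $t\mapsto f(t,t_u)$ twice. The terms arising in this process form the *spine* of $v$, and the last of them is $t_v$. Following left arguments from a spine term down to the last non-constant term recovers $f(a,x_v)$, so different vertices have disjoint spines.

Let $\mathcal L=\{t_v: v\in\Gamma\}$. It has polynomial size because $d$ and $h$ are constants.

*Yes case.* Let $Z$ be the set of vertices provided. Introduce macros for the $c_i$ with $i\le\lceil\sqrt n\rceil$ and for the $t_v$ with $v\in Z$. These are at most $K$ macros, and each $c_i$ has a definition of size 4.

Write out $t_v$ with these macros in place of the $c_i$ and of the $t_u$ for $u\in Z\setminus\{v\}$. Suppose every path that starts at $v$ and then avoids $Z$ has at most $j$ vertices. By induction, the result has size at most
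$$5+2d\bigl(1+(9d)^{j-1}\bigr)\le(9d)^j.$$
We can take $j=\ell$, so the encoding has size at most $n((9d)^\ell+6)\le(18d)^\ell K\le rK$.

*No case.* By Lemma 4.1, it suffices to consider a canonical encoding $\mathfrak M_S$ of size at most $\Lambda rK$. Let $Z_1$ be the set of vertices whose spine meets $S$. Then $|Z_1|\le|S|$.

Let $v\to u$ be an arc of $\Gamma-Z_1$. Every term on the spine of $v$ has $w_S$-value at least $w_S(t_v)$, and $t_u$ is an argument of two of them. Hence $w_S(t_u)\ge2w_S(t_v)$.

Let $Z_2$ be the set of last vertices of $q$-vertex paths in $\Gamma-Z_1$. Each of them contributes at least $2^{q-1}$ to $B(S)$, so $|Z_2|\le\Lambda rK/2^{q-1}\le n/(24T)$. Since $Z_1\cup Z_2$ meets every $q$-vertex path,
$$|S|\ge\frac n{24T}\ge\frac{\ell}{264\,T}\,K>g(r)K$$
for a suitable absolute constant $\kappa$. ∎

## 7 Related Work

The closest work is that of Kindermann et al. (2024), where size is the only objective. Sharing all common subterms is classical (Downey, Sethi and Tarjan 1980), and its use for compression is analysed by Bousquet-Mélou et al. (2015). Hardness of approximation is known for smallest grammars (Charikar et al. 2005) and for tokenisation (Kastreva et al. 2026). In those problems candidate substrings can partially overlap, whereas occurrences of subterms are nested or disjoint. We know of no earlier treatment of Problem 4.

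Svensson (2012) proved Unique Games hardness within $\ell-\varepsilon$ for meeting all $\ell$-vertex paths of an acyclic graph, without a bound on the degree in terms of $\ell$. Blocki, Lee and Zhou (2020) obtain constant in-degree, but with path lengths polynomial in the size of the graph. Neither statement bounds our parameter $r$. Theorem 6.2 gives up a factor $O(\log\ell)$ of Svensson's gap and has out-degree polylogarithmic in $\ell$.

Several ingredients of its proof are borrowed. The composition with unique games follows Khot et al. (2007). Lemma A.2 is an integrality-gap argument in the manner of Raghavendra (2008), and a similar exponential gap occurs for Horn formulas (Guruswami and Zhou 2012). The step distribution is due to Sibuya (1979), and its spectral behaviour is known from the theory of Ritt operators (Dungey 2011). Multi-scale acyclic graphs are used for ordering problems by Guruswami et al. (2011). Degree reduction by expanders goes back to Papadimitriou and Yannakakis (1991).

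## 8 Conclusions and Outlook

For branching languages, a smallest rewriting is easy to find, but the smallest vocabulary for a given size is not. Given the Unique Games Theorem and P ≠ NP, the best achievable factor is $(\log r)^{1-o(1)}$.

Our bounds differ by a factor of order $\ln\ln r\cdot\ln\ln\ln r$, which we have not closed. We also leave open whether the additive slack for non-branching languages is necessary. Finally, we have not run experiments. It would be useful to learn how quickly the number of macros falls on real ontologies as the budget is relaxed.

## Appendix A: Details for Theorem 6.2

Fix $q\ge\ell\ge3$ and $T=8\lceil\ln\ell\rceil$. A labelling of a digraph by integers *violates* an arc if the label of its tail is at least that of its head.

Let $\mathcal P_q$ be the set of probability vectors on $\{0,\dots,q-1\}$. For $p,p'\in\mathbb R^q$ put
$$\beta(p,p')=\sum_{i\ge j}p_ip'_j .$$
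On $\mathcal P_q$, this is the probability that independently drawn labels violate an arc. In general, $|\beta(p,p')|\le\|p\|_1\|p'\|_1$.

We first construct a random step on $\mathbb Z_\ell$ that almost always increases its argument. A Gaussian step with the same correlations can nevertheless return to its starting point after $T$ steps.

### A.1 A Step Distribution

Let $\alpha=1-8/T\in[1/2,1)$. The power series $\varphi(z)=1-(1-z)^\alpha$ has no constant term, and its coefficients are nonnegative and sum to 1. Let $\Delta\geq1$ be an integer random variable with generating function $\varphi$. Let $X$ be uniform on $\mathbb Z_\ell=\{0,\dots,\ell-1\}$ and independent of $\Delta$, and put $Y=(X+\Delta)\bmod\ell$.

**Lemma A.1.** (a) $\Pr[X\ge Y]\le e^2/\ell$. (b) For $|z|=1$, the number $\varphi(z)$ is a convex combination of $T$-th roots of unity.

*Proof.* (a) The event requires $X+\Delta\ge\ell$, which has probability $\ell^{-1}\sum_{i=0}^{\ell-1}\Pr[\Delta>i]$. We have
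$$\sum_{i\ge0}\Pr[\Delta>i]z^i=(1-z)^{\alpha-1}.$$
At $z=1-1/\ell$, the right side is $\ell^{8/T}\le e$, and $z^i\ge1/e$ for $i<\ell$.

(b) The case $z=1$ is trivial. Otherwise write $1-z=2\cos\psi\cdot e^{\mathrm i\psi}$ with $|\psi|<\pi/2$, and put $\lambda=\varphi(z)$. Concavity gives
$$\cos(\alpha\psi)\ge\alpha\cos\psi+1-\alpha,\qquad(2\cos\psi)^\alpha\le2\alpha\cos\psi+1-\alpha.$$
Therefore
$$1-|\lambda|^2=|1-\lambda|\,\bigl(2\cos(\alpha\psi)-(2\cos\psi)^\alpha\bigr)\ge\frac8T\,|1-\lambda| .$$
Let $\gamma=\pi/T$ and $\rho=|\lambda|$. As $\tan\gamma\le4/T$, we obtain $|1-\lambda|\le(1-\rho)\cot\gamma$. By symmetry, assume $\lambda=\rho e^{\mathrm i\theta}$ with $0\le\theta\le\pi$.

If $\theta\ge\gamma$, then $|1-\lambda|\ge\sin\gamma$, so $1-\rho\ge\sin\gamma\tan\gamma\ge1-\cos\gamma$. Thus $\lambda$ lies in the disc inscribed in the regular $T$-gon.

If $\theta<\gamma$, then $\rho\cos(\gamma-\theta)\le\rho\cos\gamma+|1-\lambda|\sin\gamma\le\cos\gamma$. Thus $\lambda$ lies in the triangle with corners $0$, $1$ and $e^{2\mathrm i\gamma}$. ∎

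Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{\ell-1}$ of the functions on $\mathbb Z_\ell$ under the uniform measure. For $j,k\ge1$, put $A_{jk}=\mathbb E\,\chi_j(X)\chi_k(Y)$.

**Lemma A.2 (Gaussian Cycle).** There are jointly Gaussian vectors $G^t\in\mathbb R^{\ell-1}$, indexed by $t\in\mathbb Z_T$, such that each $G^t$ is standard and $\mathbb E\,G^t(G^{t+1})^\top=A$ for all $t$.

*Proof.* The matrix $A$ represents the operator $\chi\mapsto\mathbb E\,\chi(\cdot+\Delta)$ on functions of mean zero. The nontrivial characters diagonalise it. So $A=O\,\mathrm{diag}(\lambda_j)\,O^*$ with $O$ unitary and $\lambda_j=\varphi(e^{2\pi\mathrm ij/\ell})$.

Let $\zeta=e^{2\pi\mathrm i/T}$. By Lemma A.1(b), we can write $\lambda_j=\sum_{m\in\mathbb Z_T}p_{jm}\zeta^m$ as a convex combination. With independent standard complex Gaussians $\eta_{jm}$, put
$$z^t_j=\sum_m\sqrt{p_{jm}}\,\zeta^{-mt}\eta_{jm},\qquad G^t=\sqrt2\,\mathrm{Re}(Oz^t).$$
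Then $\mathbb E\,z^t(z^t)^*=I$ and $\mathbb E\,z^t(z^{t+1})^*=\mathrm{diag}(\lambda_j)$, while $\mathbb E\,z^t(z^{t'})^\top=0$ for all $t,t'$. Since $A$ is real, the claimed covariances follow. ∎

### A.2 Functions without Influential Coordinates

Define a distribution $\nu$ on pairs $(x,y)\in\mathbb Z_\ell^R\times\mathbb Z_\ell^R$ as follows. Let the $(x_i,y_i)$ be independent copies of $(X,Y)$. Then resample each of the $2R$ entries uniformly, independently with probability $1/\ell$.

Expand a function $F:\mathbb Z_\ell^R\to\mathcal P_q$ as $F(x)=\sum_\sigma\hat F_\sigma\prod_i\chi_{\sigma_i}(x_i)$, with $\hat F_\sigma\in\mathbb R^q$. Let $|\sigma|$ be the number of nonzero entries of $\sigma$, and put
$$\mathrm{Inf}_i^{D}(F)=\sum_{\sigma_i\ne0,\ |\sigma|\le D}\|\hat F_\sigma\|_2^2,\qquad Q_F(G)=\sum_\sigma(1-1/\ell)^{|\sigma|}\hat F_\sigma\prod_{i:\,\sigma_i\ne0}G_{i,\sigma_i}.$$
Each influence is convex in $F$ and at most 1, and the influences sum to at most $D$.

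We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 3.20) in the following form.

> For every $\ell$ and $\xi>0$ there are $\tau>0$ and $D$, independent of $R$, with this property. If $\mathrm{Inf}^D_i(F)\le\tau$ for all $i$, and $G$ is standard Gaussian, then each coordinate of $Q_F(G)$ has expected squared distance at most $\xi$ from $[0,1]$.

**Lemma A.3.** There are $\tau\in(0,1)$ and $D\geq1$, depending only on $\ell$ and $q$, such that $\max_i\mathrm{Inf}_i^D(F)\le\tau$ implies $\mathbb E_\nu\,\beta(F(x),F(y))\ge1/(2T)$.

*Proof.* Choose $\xi$ with $4q\sqrt\xi+4q^2\xi\le1/(2T)$, and take the corresponding $\tau$ and $D$. Let $(G^t)$ now consist of $R$ independent copies of the cycle from Lemma A.2, and write $Q^t=Q_F(G^t)$.

Resampling multiplies $\hat F_\sigma$ by $(1-1/\ell)^{|\sigma|}$. Moreover, $\beta$ is bilinear, and the discrete and Gaussian variables have the same first and second moments in each of the $R$ independent coordinates. Hence, for every $t$,
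$$\mathbb E_\nu\,\beta(F(x),F(y))=\mathbb E\,\beta(Q^t,Q^{t+1}).$$

The coordinates of $Q^t$ sum to 1. Let $P^t\in\mathcal P_q$ be its normalised positive part. Then $\|P^t-Q^t\|_1$ is at most twice the $1$-norm of the negative part of $Q^t$, so $\mathbb E\|P^t-Q^t\|_1^2\le4q^2\xi$. By Cauchy–Schwarz,
$$\bigl|\mathbb E\,\beta(Q^t,Q^{t+1})-\mathbb E\,\beta(P^t,P^{t+1})\bigr|\le4q\sqrt\xi+4q^2\xi\le\frac1{2T}.$$

Labels drawn independently from $P^0,\dots,P^{T-1}$ cannot increase all the way round the cycle. So $\sum_t\beta(P^t,P^{t+1})\ge1$ always holds. Averaging over $t$ gives the claim. ∎

### A.3 From Unique Games to Acyclic Graphs

**Lemma A.4.** For directed multigraphs $\mathcal G$, with loops allowed, it is NP-hard to distinguish:

* **Yes:** some labelling by $\{0,\dots,\ell-1\}$ violates at most a fraction $10/\ell$ of the arcs.
* **No:** for every map $F$ from the vertices to $\mathcal P_q$, the average of $\beta(F(u),F(v))$ over the arcs $(u,v)$ is at least $1/(5T)$.

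*Proof.* Apply Theorem 2.1 with $\varepsilon=1/(4\ell)$ and $\delta<\tau^2/(8D)$. The vertex set of $\mathcal G$ is $W\times\mathbb Z_\ell^R$. For an edge $e$ of the game, define $x^e$ by $x^e_{\pi_e(i)}=x_i$.

To draw an arc, choose $u\in U$ with probability proportional to its degree, two independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$, and $(x,y)\sim\nu$. The arc runs from $(v,x^e)$ to $(v',y^{e'})$.

Suppose $\sigma$ satisfies a fraction $1-\varepsilon$ of the edges. Label $(v,x)$ by $x_{\sigma(v)}$. Accounting for Lemma A.1(a), resampling and unsatisfied edges, the probability of a violation is at most $7.4/\ell+2/\ell+2\varepsilon=9.9/\ell$.

Conversely, suppose some $F$ has average below $1/(4T)$. Put $F_v=F(v,\cdot)$ and $F_u(x)=\mathbb E_{e=(u,v)}F_v(x^e)$. The average equals $\mathbb E_u\mathbb E_\nu\,\beta(F_u(x),F_u(y))$. By Markov's inequality and Lemma A.3, with probability at least $1/2$ the vertex $u$ has a coordinate $i$ with $\mathrm{Inf}^D_i(F_u)>\tau$. Label such a $u$ by $i$.

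By convexity, at least a fraction $\tau/2$ of the edges $e=(u,v)$ at $u$ satisfy $\mathrm{Inf}^D_{\pi_e(i)}(F_v)\ge\tau/2$. Each $v$ has at most $2D/\tau$ coordinates of influence at least $\tau/2$. Label it by a random one of them, if there is any. In expectation, at least a fraction $\tau^2/(8D)>\delta$ of the edges is satisfied. So for games of value at most $\delta$, every $F$ has average at least $1/(4T)$.

Finally, round the arc distribution to the uniform distribution on a multiset of polynomial size, with total variation error at most $\min\{1/(10\ell),1/(20T)\}$. This takes polynomial time because $\nu$ is a fixed finite distribution. ∎

**Lemma A.5.** There is an $h=h(\ell,q)$ such that, for acyclic multigraphs $\mathcal G'$ whose paths have at most $h$ vertices, it is NP-hard to distinguish:

* **Yes:** some labelling by $\{0,\dots,\ell-1\}$ violates at most a fraction $10/\ell$ of the arcs.
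* **No:** every labelling by $\{0,\dots,q-1\}$ violates at least a fraction $1/(6T)$ of the arcs.

*Proof.* Let $H=q(60T)^2$ and $h=2^H$. The vertices of $\mathcal G'$ are the pairs $(v,t)$ with $v\in\mathcal G$ and $t\in\{0,1\}^H$.

To draw an arc, choose uniformly an arc $(u,v)$ of $\mathcal G$, a length $j\in\{0,\dots,H-1\}$ and a word $p\in\{0,1\}^j$. Extend $p0$ and $p1$ independently and uniformly to words $t$ and $t'$ of length $H$. The arc runs from $(u,t)$ to $(v,t')$. This distribution is realised exactly by $H4^H$ arcs for each arc of $\mathcal G$. Since $t$ precedes $t'$ lexicographically, $\mathcal G'$ is acyclic and its paths have at most $h$ vertices.

In the Yes case, give $(v,t)$ the label of $v$.

In the No case, fix a labelling. Let $F_p(v)\in\mathcal P_q$ be the distribution of the label of $(v,t)$ for a uniform extension $t$ of $p$. The violated fraction is $\mathbb E\,\beta(F_{p0}(u),F_{p1}(v))$. As $F_p=(F_{p0}+F_{p1})/2$, telescoping gives, for every $v$,
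$$\sum_{j<H}\mathbb E_{|p|=j}\|F_{p0}(v)-F_p(v)\|_2^2=\mathbb E_t\|F_t(v)\|_2^2-\|F_\emptyset(v)\|_2^2\le1 .$$
Hence $\mathbb E_{j,p}\|F_{p0}(v)-F_p(v)\|_1\le\sqrt{q/H}$, and the same holds for $p1$. Applying the No case of Lemma A.4 to each $F_p$, the violated fraction is at least $1/(5T)-2\sqrt{q/H}=1/(6T)$. ∎

### A.4 Reducing the Degree

*Proof of Theorem 6.2.* Let $\theta=1/(48T)$. On any finite set $I$, one can construct in polynomial time a graph of degree $\theta^{-O(1)}\le T^C$ in which any two disjoint sets of more than $\theta|I|$ elements are joined by an edge. To do so, take a power of a constant-degree expander whose nontrivial normalised eigenvalues are at most $\theta$ in absolute value, and apply the expander mixing lemma (see Hoory, Linial and Wigderson 2006).

Let $\mathcal G'$ from Lemma A.5 have $n$ arcs. These arcs are the vertices of $\Gamma$. For each vertex $v$ of $\mathcal G'$, place such an expander on the set $I_v$ of arcs incident with $v$. Join $e\to e'$ in $\Gamma$ if $e$ enters $v$, $e'$ leaves $v$, and the two are adjacent in this expander.

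The out-degree of $\Gamma$ is at most $T^C$. Paths of $\Gamma$ are arc sequences of paths of $\mathcal G'$. So $\Gamma$ is acyclic, and its paths have at most $h$ vertices.

In the Yes case, the at most $10n/\ell$ violated arcs meet every $\ell$-vertex path of $\Gamma$, because labels in $\{0,\dots,\ell-1\}$ cannot increase $\ell$ times in succession.

In the No case, let $Z$ meet every $q$-vertex path of $\Gamma$. For $e\notin Z$, let $\mathit{len}(e)\in\{1,\dots,q-1\}$ be the largest number of vertices on a path of $\Gamma-Z$ ending at $e$. This value increases strictly along the arcs of $\Gamma-Z$.

Label each vertex $v$ of $\mathcal G'$ by the least integer $L(v)\ge0$ such that at most $\theta|I_v|$ arcs $e\notin Z$ entering $v$ have $\mathit{len}(e)>L(v)$. Then $L(v)\le q-1$.

We claim that at most $\theta|I_v|$ arcs $e'\notin Z$ leaving $v$ have $\mathit{len}(e')\le L(v)$. This is clear if $L(v)=0$. Otherwise, by minimality, more than $\theta|I_v|$ entering arcs $e\notin Z$ have $\mathit{len}(e)\ge L(v)$. If the claim failed, the expander would provide an arc $e\to e'$ of $\Gamma-Z$ with $\mathit{len}(e)\ge\mathit{len}(e')$, which is impossible.

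Thus all but $|Z|+2\theta\sum_v|I_v|=|Z|+4\theta n$ of the arcs $e=(u,v)$ satisfy $L(u)<\mathit{len}(e)\le L(v)$, and these arcs are not violated. By Lemma A.5,
$$|Z|\ge\frac n{6T}-4\theta n=\frac n{12T}. \qquad ∎$$
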